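# Self-adaptive algorithms for split equilibrium problems with summable resolvent parameters: the exact threshold for sectorial bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mekruksavanich et al. solved split equilibrium and fixed point problems in Hilbert spaces without using the operator norm, assuming that the resolvent parameters $r_n$ stay away from zero. We determine how small these parameters can be. We grade monotone bifunctions by an angle $\theta\in[0,\pi/2]$. The class $\theta=\pi/2$ contains all bifunctions satisfying the standard assumptions, and the class $\theta=0$ contains convex minimization. Put $\chi=\pi/(2(\pi-\theta))$. For consistent problems of angle $\theta$, we give a self-adaptive algorithm with fractional memory that converges strongly to the solution nearest to its anchor, for suitable anchoring weights, whenever $\sum r_n^{\chi}=\infty$. For every $\theta<\pi/2$ this allows summable parameters. Conversely, if the series converges and the space is infinite-dimensional, then no deterministic method that accesses the bifunction and its domain only through these resolvents and through projections converges, even weakly, to a solution of every problem in the class.

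**Keywords:** Split equilibrium problem; Fixed point problem; Self-adaptive step size; Sectorial operator; Oracle lower bound

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $D\subseteq H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear with adjoint $A^*$. Given $f:C\times C\to\mathbb R$ and $g:D\times D\to\mathbb R$, the split equilibrium problem of He [1] asks for $x\in C$ with $Ax\in D$ and

$$f(x,y)\ge0\quad\forall y\in C,\qquad g(Ax,z)\ge0\quad\forall z\in D.\tag{1}$$

Write $\mathrm{EP}(f)$ and $\mathrm{EP}(g)$ for the solution sets of the two separate equilibrium problems. With a nonexpansive mapping $S:C\to H_1$ as a further constraint, the solution set becomes

$$\Psi=\{x\in \mathrm{EP}(f)\cap\mathrm{Fix}(S):Ax\in\mathrm{EP}(g)\}.\tag{2}$$

In 2013, Kazmi and Rizvi [2] obtained a strongly convergent method from the resolvents $T^f_r$ and $T^g_r$, with a step size restricted by $\|A\|$. In 2022, Mekruksavanich, Kaewyong, Jitpattanakul and Sitthithakerngkiet [3] removed this restriction. They combined a step size of the type of López et al. [4] with Halpern's anchoring [5]:

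$$\begin{cases}u_n=T^f_{r_n}\big(x_n-\tau_nA^*(I-T^g_{r_n})Ax_n\big),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nS[\kappa_nv+(1-\kappa_n)u_n].\end{cases}\tag{3}$$

Here $\tau_n$ is computed from the current residuals and a factor $\rho_n\in(0,4)$. Their main result [3, Theorem 3.1] states that $x_n\to P_\Psi u$. It assumes $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\rho_n(4-\rho_n)>0$, upper semicontinuity of $g$, several conditions on $\beta_n,\gamma_n,\kappa_n$, and

$$\inf_n r_n>0,\qquad |r_{n+1}-r_n|\to0.\tag{4}$$

In 2026, Sulaver [6] allowed $r_n\to0$ in a related viscosity iteration and in its split version. The condition $\alpha_n=o(r_n^2)$ suffices there for monotone bifunctions, and $\alpha_n=o(r_n)$ suffices for convex potentials. Both exponents are sharp for that iteration. These conditions force $\sum r_n^2=\infty$ and $\sum r_n=\infty$, respectively.

For the minimization of a single convex function, Güler's accelerated method [7] makes the function values converge when $\sum\sqrt{r_n}=\infty$. Jang, Das Gupta and Ryu [8] proved finite-horizon lower bounds on function values for proximal methods with prescribed parameters.

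This paper has three aims.

1. We define nested classes of $\theta$-sectorial bifunctions, $0\le\theta\le\pi/2$. The largest class contains every bifunction allowed in [3].
2. We construct an algorithm that does not use $\|A\|$ and converges strongly to $P_\Psi u$ for $\theta$-sectorial $f,g$ with $\Psi\ne\emptyset$. Condition (4) is replaced by
$$\alpha_n=o(r_n^{\chi}),\qquad \chi=\frac{\pi}{2(\pi-\theta)}\in[\tfrac12,1].\tag{5}$$
Admissible weights exist exactly when $\sum r_n^\chi=\infty$.
3. We show that, in infinite dimension, this series condition is necessary for any deterministic method based on resolvents and projections to solve the whole class.

The main interest lies in the range $\theta<\pi/2$, where $\sum r_n$ may be finite. The recursion (3) itself fails for such parameters (Example 4.1), so it has to be changed.

Several tools come from earlier work. The step size is the split equality version [9] of the rule in [4]. Testing monotone relations against matrices with sign conditions goes back to Zames and Falb [10] and Willems and Brockett [11]; weighted versions were applied to algorithms in [12]. The sector estimate for fractional powers is due to Kato [13], and fractional powers of variable-step differences occur in convolution quadrature [14]. For $\theta=0$, our memory term is an extrapolation of Güler's type. The case distinction in the convergence proof is in the spirit of Maingé [15]. The lower bound builds on the resisting oracle and the maximum-of-coordinates function of Nemirovsky and Yudin [16].

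Section 2 contains the definitions and lemmas. Section 3 presents the algorithm and the two main theorems. Examples and applications follow in Section 4, and Section 5 concludes.

## 2 Preliminaries

We use the following assumptions on $f$, and their analogues on $g$. For all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([17]) *Under (A1)–(A4), for each $r>0$ and $\xi\in H_1$ there is exactly one $y=T_r^f\xi\in C$ such that $rf(y,t)+\langle t-y,y-\xi\rangle\ge0$ for all $t\in C$. Moreover, $\mathrm{Fix}(T_r^f)=\mathrm{EP}(f)$, and this set is closed and convex.*

Put
$$G(f)=\{(y,w)\in C\times H_1: f(y,t)\ge\langle w,t-y\rangle\ \ \forall t\in C\}.$$
This relation is monotone by (A2), and

$$y=T^f_r\xi\iff\Big(y,\frac{\xi-y}{r}\Big)\in G(f),\qquad y\in\mathrm{EP}(f)\iff(y,0)\in G(f).\tag{6}$$

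**Lemma 2.2** ([18]) *Suppose $a_j\ge0$ and $a_{j+1}\le(1-t_j)a_j+t_jb_j$, where $t_j\in[0,1]$, $\sum t_j=\infty$ and $\limsup b_j\le0$. Then $a_j\to0$.*

We use two other standard facts. If $T$ is nonexpansive on a Hilbert space, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$ (demiclosedness, see [19]). If $\ell$ is a continuous map from the probability simplex of $\mathbb R^k$ into $\mathbb R^k$, then some $\mu$ in the simplex satisfies $\mu\cdot\ell(\mu)=\max_i\ell_i(\mu)$ (the Hartman–Stampacchia theorem [20]).

From now on, fix $\theta\in[0,\pi/2]$ and put $\nu=1-2\theta/\pi$, so that $\chi=1/(1+\nu)$.

**Definition 2.3** A real bilinear form $b$ has *angle at most $\theta$* if, for every $z$ in the complexified space, $b(\bar z,z)=0$ or $|\arg b(\bar z,z)|\le\theta$. A real square matrix $L$ is identified with the form $x^{\mathsf T}Ly$. It is *balanced* if its off-diagonal entries are nonpositive and all its row and column sums vanish.

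A form of angle $0$ is symmetric. If $b$ has angle at most $\theta<\pi/2$, then testing with $z=x+ity$ and applying Cauchy–Schwarz to the symmetric part gives

$$|b(x,y)|\le(1+\tan\theta)\sqrt{b(x,x)\,b(y,y)}.\tag{7}$$

**Definition 2.4** A bifunction $f$ satisfying (A1)–(A4) is *$\theta$-sectorial* if

$$\sum_{i,j}L_{ij}\langle w_i,y_j\rangle\ge0\tag{8}$$

for every finite family $(y_i,w_i)\in G(f)$ and every balanced matrix $L$ of angle at most $\pi/2-\theta$.

These classes grow with $\theta$. If $P$ is the permutation matrix of a $k$-cycle, $k\ge2$, then $I-P$ has angle $\pi/2-\pi/k$, and (8) for this matrix is $k$-cyclic monotonicity. For linear operators, the link between cyclic monotonicity and sectors is due to Asplund [21].

**Lemma 2.5** *Let $L$ be balanced, of angle at most $\pi/2-\theta$. Let $\phi_i$ be real numbers, and let $b$ be a bilinear form that has angle at most $\theta$ on the span of the differences of some vectors $v_i$. If*
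$$\langle w_i,y_j-y_i\rangle\le\phi_j-\phi_i+b(v_i,v_j-v_i)+\varepsilon\qquad(i\ne j),$$
*then $\sum_{i,j}L_{ij}\langle w_i,y_j\rangle\ge-\varepsilon\operatorname{tr}L$.*

*Proof* The matrix $B_{ij}=b(v_i-v_1,v_j-v_1)$ has angle at most $\theta$. Since $L$ is balanced,
$$\sum_{i,j}L_{ij}\langle w_i,y_j\rangle=\sum_{i\ne j}L_{ij}\langle w_i,y_j-y_i\rangle\ge\sum_{i,j}L_{ij}B_{ij}-\varepsilon\operatorname{tr}L.$$
Let the subscripts $s$ and $a$ denote symmetric and antisymmetric parts. For $0<\theta<\pi/2$, the Hermitian matrices $L_s+i\tan\theta\,L_a$ and $B_s+i\cot\theta\,B_a$ are positive semidefinite. The trace of their product is therefore nonnegative, and it equals $\sum L_{ij}B_{ij}$. For $\theta\in\{0,\pi/2\}$, one of $L,B$ is symmetric, so $\sum L_{ij}B_{ij}=\operatorname{tr}(L_sB_s)\ge0$. $\square$

**Lemma 2.6** *Let $f$ satisfy (A1)–(A4).*

1. *$f$ is $\pi/2$-sectorial.*
2. *If $f(x,y)=F(y)-F(x)+b(x,y-x)$, where $b$ is a possibly unbounded bilinear form of angle at most $\theta$ on the span of $C$, then $f$ is $\theta$-sectorial.*

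*Proof* For symmetric balanced $L$, the sum in (8) equals $-\sum_{i<j}L_{ij}\langle w_i-w_j,y_i-y_j\rangle\ge0$. This proves part 1. Part 2 is Lemma 2.5 with $\phi_i=F(y_i)$, $v_i=y_i$ and $\varepsilon=0$. $\square$

Given positive numbers $\sigma_1,\sigma_2,\dots$, let $M$ be the lower triangular matrix, indexed by $0,1,2,\dots$, whose nonzero entries are

$$M_{00}=1,\qquad M_{nn}=1+1/\sigma_n,\qquad M_{n,n-1}=-1/\sigma_n\quad(n\ge1).\tag{9}$$

Put $M^0=I$, $M^1=M$ and, entrywise,

$$M^\nu=\frac{\sin\pi\nu}{\pi}\int_0^\infty s^{\nu-1}M(sI+M)^{-1}\,ds\qquad(0<\nu<1).\tag{10}$$

By triangularity, row $n$ of $M^\nu$ depends only on $\sigma_1,\dots,\sigma_n$. The next lemma says that extrapolation by $M^\nu$ preserves monotonicity on average.

**Lemma 2.7** *The matrix $M^\nu$ has diagonal entries $(M_{nn})^\nu$, nonpositive off-diagonal entries and row sums $1$.*

*Let $f$ be $\theta$-sectorial, let $(u_n,w_n)\in G(f)$ for $n\ge0$, and put $p_{n+1}=\sum_{k\le n}(M^\nu)_{nk}u_k$. Let $E_n>0$ satisfy $E_{n+1}\le(1+\sigma_n)E_n$ for $n\ge1$, and put $m_0=E_1$ and $m_n=\sigma_nE_n$. Then*

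$$\sum_{n=0}^Nm_n\langle w_n-w,\,p_{n+1}-t\rangle\ge0\qquad\text{for all }N\ge0,\ (t,w)\in G(f).\tag{11}$$

*Proof* Restrict all matrices to the indices $0,\dots,N$. The diagonal entries follow from the scalar case of (10). The row sums equal $1$ because $M\mathbf 1=\mathbf 1$. Forward substitution shows that $(sI+M)^{-1}$ has nonnegative entries. Hence $M(sI+M)^{-1}=I-s(sI+M)^{-1}$ has nonpositive off-diagonal entries, and so does $M^\nu$.

Let $W=\operatorname{diag}(m_n)$. The assumption on $E_n$ gives $\mathbf 1^{\mathsf T}WM\ge0$ entrywise. By (10), also $\mathbf 1^{\mathsf T}WM^\nu\ge0$. The symmetric part of $WM$ is diagonally dominant with positive diagonal. Thus $M$ is accretive for the inner product $(z,z')=\sum m_nz_n\overline{z'_n}$, that is, $\operatorname{Re}(Mz,z)\ge0$.

We claim that $WM^\nu$ has angle at most $\pi/2-\theta$. This is now clear for $\nu\in\{0,1\}$. For $0<\nu<1$, the eigenvalues of $M$ are positive, so Cauchy's theorem lets us rotate the ray of integration in (10) to either imaginary half-axis. This gives
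$$e^{\pm i\theta}M^\nu=\frac{\sin\pi\nu}{\pi}\int_0^\infty s^{\nu-1}(sM^{-1}\mp iI)^{-1}\,ds.$$
Inverses of invertible accretive matrices are accretive. Hence $\operatorname{Re}\,e^{\pm i\theta}(M^\nu z,z)\ge0$, which proves the claim.

Add one row and one column, with index $*$, to $WM^\nu$ so that all row and column sums vanish. The resulting matrix $L$ is balanced. Its form at $z$ equals the form of $WM^\nu$ at $(z_n-z_*)_n$, so its angle is at most $\pi/2-\theta$. Apply (8) with the pair $(t,w)$ at the index $*$:
$$0\le\sum_{n,k=0}^Nm_n(M^\nu)_{nk}\langle w_n-w,\,u_k-t\rangle.$$
This is (11). $\square$

The last lemma is used for the lower bound. Let $\overline{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$.

**Lemma 2.8** *Let $r_k\ge0$ and $\sum_{k\ge1}r_k^\chi<\infty$. There are a summable sequence $\delta_k>0$ and a matrix $(Q_{ij})_{i,j\in\overline{\mathbb N}}$ with bounded nonnegative entries such that:*

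- *(Q1) $Q_{ij}=0$ for $i>j$, $Q_{\infty\infty}=0$, and $\sup_jQ_{ij}\to0$ as $i\to\infty$;*
- *(Q2) the form $b(d,d')=-d\cdot Qd'$ has angle at most $\theta$ on the finitely supported vectors with sum zero;*
- *(Q3) $r_k\le\delta_k(\delta_k+Q_{kk})$ for all finite $k$.*

*Proof* *Case 1: $\theta=0$.* Take $Q=0$ and $\delta_k=\sqrt{r_k}+2^{-k}$.

*Case 2: $0<\theta<\pi/2$.* Put $\delta_k=(6r_k)^\chi+2^{-k}$ and $T=\sum\delta_k$. Divide $[0,T)$ into consecutive intervals of lengths $\delta_k$. Let $X_k$ be uniformly distributed on the $k$th interval, let $X_\infty=T$, and let $(X_k')$ be an independent copy of this family. Define
$$Q_{ij}=\mathbb E\,(X_j'-X_i)_+^\nu.$$
Then (Q1) holds. Also $Q_{kk}=\delta_k^\nu/((\nu+1)(\nu+2))\ge\delta_k^\nu/6$, which gives (Q3).

For real $t$,
$$\int_0^\infty(1-e^{i\omega t})\,\omega^{-1-\nu}d\omega=\frac{\Gamma(1-\nu)}{\nu}|t|^\nu e^{-i\,\mathrm{sgn}(t)\pi\nu/2}.$$
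Since $\theta+\pi\nu/2=\pi/2$, there is $c>0$ such that
$$t_+^\nu=c\operatorname{Re}\int_0^\infty e^{i\theta}(1-e^{i\omega t})\,\omega^{-1-\nu}d\omega.$$
For a finitely supported complex vector $d$ with sum zero, put $\varphi(\omega)=\sum_jd_j\,\mathbb Ee^{i\omega X_j}$. Then
$$b(\bar d,d)=\frac c2\int_0^\infty\big(e^{i\theta}|\varphi(\omega)|^2+e^{-i\theta}|\varphi(-\omega)|^2\big)\,\omega^{-1-\nu}d\omega,$$
and (Q2) follows.

*Case 3: $\theta=\pi/2$.* Put $a_k=(\sum_{i\ge k}(r_i+2^{-i}))^{1/2}$, $a_\infty=0$ and $\delta_k=4(a_k-a_{k+1})$. Let $Q_{ij}$ be $a_i$, $a_i/2$ or $0$ according as $i<j$, $i=j$ or $i>j$. Then (Q1) holds, and $\delta_kQ_{kk}\ge a_k^2-a_{k+1}^2\ge r_k$. Finally, $Q_{ij}+Q_{ji}=a_{\min(i,j)}$. So for real $d$ with sum zero,
$$2b(d,d)=\sum_{l\ge1}(a_l-a_{l+1})\Big(\sum_{i>l}d_i\Big)^2\ge0.\qquad\square$$

## 3 Results

Let positive parameters $r_0,r_1,\dots$ be given. For $n\ge1$, define $\sigma_n>0$ and $\lambda_n$ by

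$$\sigma_n\Big(\frac{\sigma_n}{1+\sigma_n}\Big)^{\nu}=r_n,\qquad\lambda_n=\frac{\sigma_n}{2(1+\sigma_n)}.\tag{12}$$

The first equation has a unique solution, since its left side increases from $0$ to $\infty$. It can be written as $r_n=(2\lambda_n)^{1+\nu}(1+\sigma_n)$. Considering $\sigma_n\le1$ and $\sigma_n\ge1$ separately, we obtain

$$\tfrac14\min\{1,r_n^\chi\}\le\lambda_n\le\tfrac12\min\{1,r_n^\chi\}.\tag{13}$$

With $M$ as in (9), we have $(M^\nu)_{nn}=\sigma_n/r_n$. Put $c_{nk}=-(M^\nu)_{nk}\ge0$ for $0\le k<n$.

**Condition 3.1** The sequences $\alpha_n\in(0,1)$ and $\rho_n\in(0,4]$ satisfy:

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\alpha_n/r_n^\chi\to0$;
- (C3) $\inf\rho_n>0$.

---

**Algorithm 1** A self-adaptive algorithm with fractional memory

- **Initialization:** Choose $x_1,u\in H_1$. Put $u_0=p_1=T^f_{r_0}x_1$ and $v_0=q_1=T^g_{r_0}Ax_1$.
- **Iterative step:** For $n\ge1$, put $d_n=Ax_n-q_n$ and
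$$\tau_n=\frac{\rho_n\|d_n\|^2}{2(\|A^*d_n\|^2+\|d_n\|^2)}\qquad(\tau_n=0\text{ if }d_n=0).$$
Compute
$$y_n=x_n-\lambda_n\tau_nA^*d_n,\qquad\tilde q_n=q_n+\lambda_n\tau_nd_n,\qquad\tilde p_n=(1-\lambda_n)p_n+\lambda_ny_n,$$
$$z_n=(1-\lambda_n)y_n+\lambda_nSP_Cp_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)z_n,$$
$$u_n=T^f_{r_n}\Big(\frac{r_n}{\sigma_n}\Big(\tilde p_n+\sum_{k<n}c_{nk}u_k\Big)\Big),\qquad p_{n+1}=\frac{\sigma_n}{r_n}u_n-\sum_{k<n}c_{nk}u_k,$$
$$v_n=T^g_{r_n}\Big(\frac{r_n}{\sigma_n}\Big(\tilde q_n+\sum_{k<n}c_{nk}v_k\Big)\Big),\qquad q_{n+1}=\frac{\sigma_n}{r_n}v_n-\sum_{k<n}c_{nk}v_k.$$

---

Each iteration evaluates $T^f_{r_n}$, $T^g_{r_n}$, $P_C$, $S$, $A$ and $A^*$ once.

**Theorem 3.1** *Let $f$ and $g$ be $\theta$-sectorial, let $S:C\to H_1$ be nonexpansive, and let $\Psi\ne\emptyset$. Under Condition 3.1, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $s=P_\Psi u$.*

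*Proof* The mapping $\hat S=SP_C$ is nonexpansive on $H_1$. The set $\Psi=\mathrm{EP}(f)\cap A^{-1}\mathrm{EP}(g)\cap\mathrm{Fix}(\hat S)$ is closed and convex, so $s$ is well defined. By (13) and Condition 3.1, $\alpha_n/\lambda_n\to0$ and $\sum\lambda_n=\infty$. Below, $K$ denotes constants that do not depend on the indices $n$ and $j$.

For $n\ge1$ put
$$w_n=(\tilde p_n-p_{n+1})/\sigma_n,\qquad w_n'=(\tilde q_n-q_{n+1})/\sigma_n,$$
and put $w_0=(x_1-u_0)/r_0$, $w_0'=(Ax_1-v_0)/r_0$. By (6), $(u_n,w_n)\in G(f)$ and $(v_n,w_n')\in G(g)$. Hence Lemma 2.7 applies to both $\{p_n\}$ and $\{q_n\}$.

*Step 1. An energy inequality.* Put $\zeta_n=\langle w_n,p_{n+1}-s\rangle+\langle w_n',q_{n+1}-As\rangle$, and define
$$\Phi_1=2\zeta_0,\qquad(1+\sigma_n)\Phi_{n+1}=\Phi_n+2\sigma_n\zeta_n.$$
With $E_1=1$ and $E_{n+1}=(1+\sigma_n)E_n$, we have $E_{N+1}\Phi_{N+1}=2\sum_{n=0}^Nm_n\zeta_n$. Applying (11) to the pairs $(s,0)\in G(f)$ and $(As,0)\in G(g)$ shows that $\Phi_n\ge0$ for all $n$. Define
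$$\begin{aligned}V_n&=\|x_n-s\|^2+\|p_n-s\|^2+\|q_n-As\|^2+\Phi_n,\\ \tilde V_n&=\|z_n-s\|^2+\|p_{n+1}-s\|^2+\|q_{n+1}-As\|^2+\Phi_{n+1},\\ \eta_n&=\|d_n\|+\|y_n-p_n\|+\|y_n-\hat Sp_n\|+\|p_{n+1}-\tilde p_n\|+\|q_{n+1}-\tilde q_n\|+\sqrt{\Phi_{n+1}}.\end{aligned}$$

The definition of $\tau_n$ gives
$$\|y_n-s\|^2+\|\tilde q_n-As\|^2=\|x_n-s\|^2+\|q_n-As\|^2-\lambda_n\tau_n\Big(2-\frac{\lambda_n\rho_n}2\Big)\|d_n\|^2.$$
The identity for the squared norm of a convex combination, together with $\|\hat Sp_n-s\|\le\|p_n-s\|$, gives
$$\|z_n-s\|^2+\|\tilde p_n-s\|^2\le\|y_n-s\|^2+\|p_n-s\|^2-\lambda_n(1-\lambda_n)\big(\|y_n-\hat Sp_n\|^2+\|y_n-p_n\|^2\big).$$
The definitions of $w_n$, $w_n'$ and $\Phi_{n+1}$ give
$$\begin{aligned}\|p_{n+1}-s\|^2+\|q_{n+1}-As\|^2+\Phi_{n+1}={}&\|\tilde p_n-s\|^2+\|\tilde q_n-As\|^2+\Phi_n-\sigma_n\Phi_{n+1}\\&-\|p_{n+1}-\tilde p_n\|^2-\|q_{n+1}-\tilde q_n\|^2.\end{aligned}$$
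We have $\lambda_n\le\min\{1/2,\sigma_n\}$ and $\rho_n\le4$. If $d_n\neq0$, then $\tau_n\ge\rho_n/(2+2\|A\|^2)$. Adding the three relations therefore yields, for some $c_0>0$,

$$\tilde V_n\le V_n-2c_0\lambda_n\eta_n^2.\tag{14}$$

Since $\tau_n\le2$, the triangle inequality gives

$$\|z_n-x_n\|+\|\tilde p_n-p_n\|+\|\tilde q_n-q_n\|\le K\lambda_n\eta_n,\tag{15}$$
$$\|p_n-x_n\|+\|p_n-\hat Sp_n\|+\|p_{n+1}-x_n\|+\|q_{n+1}-Ax_n\|\le K\eta_n.\tag{16}$$

Hence $c_1\tilde V_n\le\|z_n-s\|^2+\eta_n^2$ for some $c_1\in(0,1)$. Put $B_n=2\langle u-s,x_{n+1}-s\rangle$. From $\|x_{n+1}-s\|^2\le(1-\alpha_n)\|z_n-s\|^2+\alpha_nB_n$ we obtain
$$V_{n+1}\le(1-c_1\alpha_n)\tilde V_n+\alpha_n\eta_n^2+\alpha_nB_n.$$
By (14) and $\alpha_n/\lambda_n\to0$, there is $n_0$ such that

$$V_{n+1}\le(1-c_1\alpha_n)V_n-c_0\lambda_n\eta_n^2+\alpha_nB_n\qquad(n\ge n_0).\tag{17}$$

If $n\ge n_0$ and $V_{n+1}>V_n$, then (17) gives $c_1V_{n+1}\le B_n\le2\|u-s\|\sqrt{V_{n+1}}$. Thus $\{V_n\}$ is bounded, and so are $x_n,y_n,z_n,p_n,q_n$ and $B_n$.

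*Step 2. Division into blocks.* Put $\vartheta_k=\sup_{n\ge k}\alpha_n/\lambda_n$ and $k_1=n_0$. Let $k_{j+1}$ be the least integer for which the block $I_j=\{k_j,\dots,k_{j+1}-1\}$ satisfies
$$\Lambda_j:=\sum_{n\in I_j}\lambda_n\ge\vartheta_{k_j}^{-1/3}.$$
Put $a_j=\sum_{n\in I_j}\alpha_n$. Then $\Lambda_j\to\infty$. By minimality, $\Lambda_j\le\vartheta_{k_j}^{-1/3}+1$, so $\Lambda_ja_j\le\vartheta_{k_j}\Lambda_j^2\to0$.

Let $t_j=1-\prod_{n\in I_j}(1-c_1\alpha_n)$. Then $t_j\le a_j$, and $\sum t_j=\infty$ because $\prod_j(1-t_j)=0$. Iterating (17) gives

$$V_{k_{j+1}}\le(1-t_j)V_{k_j}+t_jc_1^{-1}\max_{n\in I_j}B_n.\tag{18}$$

Let $J=\{j:V_{k_{j+1}}>(1-t_j)V_{k_j}\}$. Until the end of Step 3, assume that $J$ is infinite and take all limits along $J$. For $j\in J$, summing (17) gives
$$c_0\sum_{n\in I_j}\lambda_n\eta_n^2\le t_jV_{k_j}+Ka_j\le Ka_j.$$
By Cauchy–Schwarz,

$$\sum_{n\in I_j}\lambda_n\eta_n\le K\sqrt{\Lambda_ja_j}\to0.\tag{19}$$

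Since $\|x_{n+1}-x_n\|\le K(\alpha_n+\lambda_n\eta_n)$ by (15), it follows that

$$\max_{k_j\le n\le k_{j+1}}\|x_n-x_{k_j}\|\to0.\tag{20}$$

*Step 3. Every weak cluster point $\bar x$ of $\{x_{k_j}\}_{j\in J}$ lies in $\Psi$.* Pass to a subsequence with $x_{k_j}\rightharpoonup\bar x$. By (19), there are $n_j\in I_j$ with $\eta_{n_j}\to0$. By (16) and (20), $p_{n_j}\rightharpoonup\bar x$ and $p_{n_j}-\hat Sp_{n_j}\to0$. Hence $\hat S\bar x=\bar x$.

Put $t=T_1^f\bar x$ and $w=\bar x-t$, so that $(t,w)\in G(f)$. By (15) and boundedness, $\|\tilde p_n-p_n\|\le K\lambda_n\min\{1,\eta_n\}$. Therefore

$$\begin{aligned}2\sigma_n\langle w_n,p_{n+1}-t\rangle&\le\|\tilde p_n-t\|^2-\|p_{n+1}-t\|^2\\&\le\|p_n-t\|^2-\|p_{n+1}-t\|^2+K\lambda_n\min\{1,\eta_n\}.\end{aligned}\tag{21}$$

We apply (11) with $N=k_{j+1}-1$ and the new weights
$$E_n=\prod_{i=n}^{k_j-1}(1+\sigma_i)^{-1}\quad(n<k_j),\qquad E_n=1\quad(n\ge k_j).$$
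These weights are nondecreasing. For $1\le n<k_j$ we have $m_n=E_{n+1}-E_n$, so $\sum_{0\le n<k_j}m_n=1$.

Multiply (21) by $E_n$ and sum over $1\le n\le N$. By summation by parts, the differences of squares contribute at most $\sup_n\|p_n-t\|^2$. Since $E_n\lambda_n\le m_n$, the last terms contribute at most $K(1+\sum_{I_j}\lambda_n\eta_n)$. Thus $\sum_{n=0}^Nm_n\langle w_n,p_{n+1}-t\rangle\le K$. The indices $n<k_j$ have total weight $1$, so (11) gives

$$\sum_{n\in I_j}\sigma_n\langle w,p_{n+1}-t\rangle\le K.\tag{22}$$

Put $\Omega_j=\sum_{I_j}\sigma_n\ge\Lambda_j$ and $\bar p_j=\Omega_j^{-1}\sum_{I_j}\sigma_np_{n+1}$. For $n\in I_j$ we have $\sigma_n=2\lambda_n(1+\sigma_n)\le2\lambda_n(1+\Omega_j)$. Hence (19) gives $\Omega_j^{-1}\sum_{I_j}\sigma_n\eta_n\to0$. By (16) and (20), $\bar p_j\rightharpoonup\bar x$.

Divide (22) by $\Omega_j\to\infty$. In the limit, $\|\bar x-t\|^2=\langle w,\bar x-t\rangle\le0$. So $\bar x=T_1^f\bar x$, that is, $\bar x\in\mathrm{EP}(f)$.

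The same argument applies to $q_n$ and $w_n'$, with $t=T_1^gA\bar x$ and $w=A\bar x-t$. Indeed, $\|\tilde q_n-q_n\|\le K\lambda_n\min\{1,\eta_n\}$ and $\|q_{n+1}-Ax_n\|\le K\eta_n$. It gives $A\bar x\in\mathrm{EP}(g)$. Hence $\bar x\in\Psi$.

*Step 4. Convergence.* Let $b_j=c_1^{-1}\max_{I_j}B_n$ for $j\in J$, and let $b_j=0$ otherwise. Since $\langle u-s,\bar x-s\rangle\le0$ for all $\bar x\in\Psi$, Step 3 and (20) give $\limsup b_j\le0$. This is trivially true if $J$ is finite. By (18) and the definition of $J$,
$$V_{k_{j+1}}\le(1-t_j)V_{k_j}+t_jb_j\quad\text{for all }j.$$
Lemma 2.2 gives $V_{k_j}\to0$. Finally, (17) gives $V_n\le V_{k_j}+Ka_j$ for $n\in I_j$. Thus $V_n\to0$ and $x_n\to s$. $\square$

*Remark 3.1* Take $\theta=\pi/2$. By Lemma 2.6, the theorem then covers every problem in [3, Theorem 3.1] and every choice of $\alpha_n,\rho_n,r_n$ allowed there, with the same limit. It needs neither part of (4), nor upper semicontinuity of $g$. In this case $c_{nk}=0$ and $p_n\in C$, so the sums and the projection disappear from Algorithm 1. For $\theta=0$, only $c_{n,n-1}$ is nonzero. For intermediate angles, the algorithm stores all earlier resolvent values.

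We now turn to necessity. Write $T_0^f=P_C$, and let $r_k\ge0$ for $k\ge1$. At step $k$, an *$(r_k)$-method* chooses $\xi_k\in H_1$ and $r\in[0,r_k]$, receives $T_r^f\xi_k$, and outputs a point. Its choices and outputs are arbitrary deterministic functions of the answers received so far, and it has no other access to $C$ or $f$.

Inserting zeros into $(r_k)$ allows any prescribed number of projections per iteration. Repeating entries allows a bounded number of resolvent calls per iteration. Neither change affects the convergence of $\sum r_k^\chi$.

**Theorem 3.2** *Let $H_1$ be infinite-dimensional and let $\sum r_k^\chi<\infty$. For every $(r_k)$-method there are a compact convex set $C\subset H_1$ and a bounded $\theta$-sectorial bifunction $f$ on $C$, with $\mathrm{EP}(f)\ne\emptyset$, such that the outputs do not converge weakly to a point of $\mathrm{EP}(f)$. If $\theta=0$, one can take $f(x,y)=F(y)-F(x)$ with $F$ convex and lower semicontinuous.*

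*Proof* We construct two bifunctions with separated solution sets that give the method identical answers.

*Step 1. Construction.* Take $\delta_k$, $Q$ and $b$ from Lemma 2.8. Put $\varepsilon_k=1+\sum_{i\ge k}\delta_i$ and $R=\varepsilon_1+\sup Q_{ij}$. For an orthonormal sequence $e_0,e_1,\dots$, to be chosen in Step 5, let
$$C=\Big\{t_0e_0+\sum_{i\ge1}t_i\sqrt{\delta_i}\,e_i:\ 0\le t_0\le1,\ \ 0\le t_i\le R\ \ (i\ge1)\Big\}.$$
This set is convex, and it is compact because $\sum\delta_i<\infty$. Fix $\iota\in\{0,1\}$ and define
$$h_i(x)=\varepsilon_i-\frac{\langle x,e_i\rangle}{\sqrt{\delta_i}}\quad(1\le i<\infty),\qquad h_\infty(x)=|\langle x,e_0\rangle-\iota|.$$
On $C$ these functions are continuous, affine and uniformly bounded.

Let $\Delta$ be the set of finitely supported probability vectors on $\overline{\mathbb N}$. For $x,y\in C$ and $\mu\in\Delta$, put
$$\operatorname{gap}(x,\mu)=\sup_i\,(h(x)+Q\mu)_i-\mu\cdot(h(x)+Q\mu)\ge0,$$

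$$\begin{aligned}f_\iota(x,y)&=\sup_{\mu\in\Delta}\big[\mu\cdot(h(y)-h(x))-\operatorname{gap}(x,\mu)\big]\\&=\sup_{\mu\in\Delta}\big[\mu\cdot(h(y)+Q\mu)-\sup_i\,(h(x)+Q\mu)_i\big].\end{aligned}\tag{23}$$

This bifunction is bounded. If $\theta=0$, then $Q=0$ and $f_\iota(x,y)=F(y)-F(x)$ with $F=\sup_ih_i$.

*Step 2. Assumptions (A1)–(A4).* Fix $x\in C$ and $\varepsilon>0$. Choose $n$ with $\sup_jQ_{ij}\le\varepsilon/2$ for all $i>n$. Then choose $i_0\in\overline{\mathbb N}$, $i_0>n$, with $h_{i_0}(x)\ge\sup_{i>n}h_i(x)-\varepsilon/2$. For all $\mu\in\Delta$ and $i>n$,
$$(h(x)+Q\mu)_i\le(h(x)+Q\mu)_{i_0}+\varepsilon.$$
The Hartman–Stampacchia theorem on the index set $\{1,\dots,n,i_0\}$ therefore gives $\mu$ with $\operatorname{gap}(x,\mu)\le\varepsilon$. This proves (A1).

Take any $\mu$ in the second formula of (23) for $f_\iota(x,y)$, and any $\mu'$ in that for $f_\iota(y,x)$. Bound each supremum over $i$ from below by the average with respect to the other vector. The two brackets then add up to at most $-b(\mu-\mu',\mu-\mu')\le0$. This proves (A2).

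The same formula gives $|f_\iota(x,y)-f_\iota(x',y)|\le\sup_i|h_i(x)-h_i(x')|$. So $f_\iota(\cdot,y)$ is continuous along segments, and (A3) holds. Finally, $f_\iota(x,\cdot)$ is a supremum of continuous affine functions, which gives (A4).

*Step 3. Sectoriality.* By Lemma 2.6 we may assume $\theta<\pi/2$. Fix $m\ge1$ and put $\varepsilon=m^{-2}$. For each $x\in C$ choose $\mu_x\in\Delta$ with $\operatorname{gap}(x,\mu_x)\le\varepsilon$, and put $\phi_x=\sup_i(h(x)+Q\mu_x)_i$. For $(x,w)\in G(f_\iota)$ and $y\in C$,

$$\langle w,y-x\rangle\le m f_\iota\Big(x,x+\frac{y-x}m\Big)=\sup_{\mu\in\Delta}\big[\mu\cdot(h(y)-h(x))-m\operatorname{gap}(x,\mu)\big].\tag{24}$$

Given $\mu\in\Delta$, put $d=\mu-\mu_x$ and $d'=\mu_x-\mu_y$. Then
$$\begin{aligned}\mu\cdot h(y)&\le\phi_y-\mu\cdot Q\mu_y,\\ \mu\cdot h(x)+\operatorname{gap}(x,\mu)&\ge\mu_x\cdot(h(x)+Q\mu)-\mu\cdot Q\mu\ge\phi_x-\varepsilon+\mu_x\cdot Qd-\mu\cdot Q\mu,\\ \operatorname{gap}(x,\mu)&\ge(\mu_x-\mu)\cdot(h(x)+Q\mu)\ge-\varepsilon+b(d,d).\end{aligned}$$
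Subtract the second line and $m-1$ times the third line from the first. This bounds the bracket in (24) by
$$\phi_y-\phi_x+b(\mu_x,\mu_y-\mu_x)+m\varepsilon-b(d,d')-m\,b(d,d).$$
By (7) and the boundedness of the entries of $Q$, we have $|b(d,d')|\le K\sqrt{b(d,d)}$, where $K$ depends only on $\theta$ and $Q$. Hence
$$\langle w,y-x\rangle\le\phi_y-\phi_x+b(\mu_x,\mu_y-\mu_x)+\frac{1+K^2/4}{m}.$$
Apply Lemma 2.5 to any finite family in $G(f_\iota)$ and let $m\to\infty$. This proves (8).

*Step 4. The solution sets.* Put $x^*=\iota e_0+R\sum_{i\ge1}\sqrt{\delta_i}\,e_i$, and let $\mu$ be the unit mass at $\infty$. For finite $i$,
$$(h(x^*)+Q\mu)_i=\varepsilon_i-R+Q_{i\infty}\le0=(h(x^*)+Q\mu)_\infty.$$
So $\operatorname{gap}(x^*,\mu)=0$, and $f_\iota(x^*,y)\ge h_\infty(y)\ge0$ for all $y\in C$. Thus $x^*\in\mathrm{EP}(f_\iota)$. Every $x\in\mathrm{EP}(f_\iota)$ satisfies $0\le f_\iota(x,x^*)\le-h_\infty(x)$ by (A2). Therefore

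$$\emptyset\ne\mathrm{EP}(f_\iota)\subseteq\{x:\langle x,e_0\rangle=\iota\}.\tag{25}$$

*Step 5. The answers.* Choose any unit vector $e_0$. When the method makes its $k$th query $(\xi_k,r)$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to $\xi_1,\dots,\xi_k$. The box $C_k=C\cap\operatorname{span}\{e_0,\dots,e_k\}$ is now determined. For $\mu\in\Delta$ supported on $\{1,\dots,k\}$, put
$$a(\mu)=\sum_{i=1}^k\frac{\mu_i}{\sqrt{\delta_i}}e_i,\qquad y(\mu)=P_{C_k}(\xi_k+ra(\mu)).$$
By the Hartman–Stampacchia theorem, there is such a $\mu$ for which $y=y(\mu)$ satisfies
$$\mu\cdot(h(y)+Q\mu)=\max_{i\le k}\,(h(y)+Q\mu)_i.$$
Answer the query with $y$. This rule involves neither $\iota$ nor the later vectors $e_i$.

Once all the $e_i$ have been chosen, we check that each answer is correct. Since $\xi_k\perp e_k$, we have $\langle y,e_k\rangle\le r\mu_k/\sqrt{\delta_k}$. By (Q3),
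$$(h(y)+Q\mu)_k\ge\varepsilon_k-\mu_k\Big(\frac r{\delta_k}-Q_{kk}\Big)\ge\varepsilon_k-\delta_k=\varepsilon_{k+1}.$$
For $i>k$, including $i=\infty$, we have $(Q\mu)_i=0$ and $h_i(y)\le\varepsilon_{k+1}$. Hence $\operatorname{gap}(y,\mu)=0$, and (23) gives $f_\iota(y,z)\ge-\langle a(\mu),z-y\rangle$ for all $z\in C$.

The vector $\xi_k+ra(\mu)$ is orthogonal to all $e_i$ with $i>k$, so $y$ is also its projection onto $C$. Therefore
$$rf_\iota(y,z)+\langle z-y,y-\xi_k\rangle\ge\langle z-y,\,y-\xi_k-ra(\mu)\rangle\ge0\qquad(z\in C).$$
Thus $y=T_r^{f_\iota}\xi_k$ for both values of $\iota$, also when $r=0$.

The method consequently produces the same outputs for $f_0$ and $f_1$. Their $e_0$-coordinates cannot converge to both $0$ and $1$. By (25), the method fails for at least one of the two bifunctions. $\square$

**Corollary 3.3** *Let $H_1$ be infinite-dimensional and let $r_n>0$. Consider deterministic methods that access $f$ and $C$ only through one call of $T^f_{r_n}$ and one call of $P_C$ in iteration $n$. The following are equivalent:*

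1. *$\sum r_n^{\chi}=\infty$.*
2. *Some such method, not using $\|A\|$, converges strongly to $P_\Psi u$ for every problem (2) with $\theta$-sectorial $f,g$ and $\Psi\ne\emptyset$.*
3. *Some such method converges weakly to a point of $\Psi$ for every such problem.*

*Proof* If 1 holds, then $\sum\lambda_n=\infty$ by (13). The weights $\alpha_n=\lambda_n/(1+\lambda_1+\dots+\lambda_n)$ are $o(\lambda_n)$, and their sum diverges by the Abel–Dini theorem. Theorem 3.1 with $\rho_n=2$ gives 2. Clearly 2 implies 3. If 1 fails, take $A=0$, $D=H_2$, $g=0$ and $S=I$. Then $\Psi=\mathrm{EP}(f)$, and Theorem 3.2 shows that 3 fails. $\square$

## 4 Examples and applications

**Example 4.1** The test problems of [6, Section 5] show that (3) does not reach these thresholds. Let $C=H_1=\mathbb R^2$, $D=H_2$ and $g=0$. Let $S$ be the projection onto the first axis, and take $u=v=x_1=(1,0)$. Consider
$$f(x,y)=\tfrac12(\|y\|^2-\|x\|^2)\qquad\text{or}\qquad f(x,y)=\langle Ux,y-x\rangle,$$
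where $U$ is the rotation by $\pi/2$. In both cases $\Psi=\{0\}$.

For all $\alpha_n,\beta_n,\gamma_n,\kappa_n\in[0,1]$ with $\alpha_n+\beta_n+\gamma_n=1$, scheme (3) gives $x_n=(t_n,0)$ with $0<t_n\le1$. In the first case $t_{n+1}\ge t_n/(1+r_n)$, and in the second $t_{n+1}\ge t_n/(1+r_n^2)$. So (3) fails on a minimization problem whenever $\sum r_n<\infty$, and on a monotone problem whenever $\sum r_n^2<\infty$.

**Example 4.2** Let $r_n=(n+1)^{-p}$ with $p\ge0$. In the sense of Corollary 3.3, the $\theta$-sectorial class is solvable exactly when $p\le2-2\theta/\pi$. The weights $\alpha_n=1/((n+2)\log(n+2))$ work throughout this range, including its endpoint.

| Result | Class | Admissible exponents |
|---|---|---|
| [3, Theorem 3.1] | monotone | $p=0$ |
| [6], for a related iteration | monotone | $p\le1/2$ |
| [6], for a related iteration | convex potentials | $p\le1$ |
| Theorem 3.1 | $\theta=\pi/2$ (all monotone) | $p\le1$ |
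| Theorem 3.1 | $\theta=\pi/3$ | $p\le4/3$ |
| Theorem 3.1 | $\theta=\pi/4$ | $p\le3/2$ |
| Theorem 3.1 | $\theta=0$ (includes convex potentials) | $p\le2$ |

For $1\le p\le2$, one may run Algorithm 1 with $\theta=\pi(1-p/2)$. Since the classes are nested, this one choice handles every sectorial class that is solvable with these parameters.

### 4.1 Application to the optimization problem

Let $F:C\to\mathbb R$ and $F':D\to\mathbb R$ be convex and lower semicontinuous. Put $f(x,y)=F(y)-F(x)$ and $g(x,y)=F'(y)-F'(x)$. Then $\Psi$ consists of the fixed points $x$ of $S$ such that $x$ minimizes $F$ and $Ax$ minimizes $F'$. By Lemma 2.6 we may take $\theta=0$. Then $\sigma_n^2=r_n(1+\sigma_n)$, and the $f$-step of Algorithm 1 becomes
$$u_n=T^f_{r_n}\Big(\frac{u_{n-1}+\sigma_n\tilde p_n}{1+\sigma_n}\Big),\qquad p_{n+1}=u_n+\frac{u_n-u_{n-1}}{\sigma_n}.$$
If $\Psi\ne\emptyset$, conditions (C1), (C3) and $\alpha_n=o(\sqrt{r_n})$ give $x_n\to P_\Psi u$. By the last assertion of Theorem 3.2, the equivalence in Corollary 3.3 holds for split minimization problems alone, with the condition $\sum\sqrt{r_n}=\infty$.

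### 4.2 Application to nonsymmetric variational inequalities

Let $O\subset\mathbb R^N$ be a bounded open set, let $H_1=L^2(O)$, and let $C$ be a nonempty closed bounded convex subset of $H_0^1(O)$. Let $a$ be a bounded measurable matrix field that has angle at most $\theta$ almost everywhere, and let $h\in L^2(O)$. Put
$$f(x,y)=\int_O\nabla x^{\mathsf T}a\,\nabla(y-x)-\int_Oh\,(y-x).$$
Every sequence in $C$ that converges in $L^2$ converges weakly in $H_0^1$. Hence $C$ is closed in $L^2$ and $f(x,\cdot)$ is continuous on $C$. Assumptions (A1)–(A4) follow, and $f$ is $\theta$-sectorial by Lemma 2.6. Theorem 3.1 therefore applies to consistent split problems built from such variational inequalities, although the bilinear form is in general unbounded on $L^2$.

## 5 Conclusions

For consistent split equilibrium and fixed point problems with $\theta$-sectorial bifunctions, strong convergence to $P_\Psi u$ without knowledge of $\|A\|$ is achievable whenever
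$$\sum_n r_n^{\pi/(2(\pi-\theta))}=\infty.$$
In infinite dimension, no deterministic method based on resolvents and projections solves the whole class when this series converges. The results give no rate of convergence, and the lower bound does not address randomized methods or finite-dimensional spaces. We do not know whether the threshold for $0<\theta<\pi/2$ can be reached while storing only a bounded number of vectors.
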